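# Exact condition numbers for ellipsoid fitting to shifted data

Claude

*Autonomous unpublished manuscript*

*Arbitrary means, non-Gaussian coordinates, and skewness*

## Abstract

For $n\sim\alpha d^2$ independent $\mathcal N(m_d,I_d)$ points, we determine to first order the smallest condition number of a centered fitting ellipsoid, with no restriction on the mean. If $\|m_d\|/\sqrt d\to\tau<\infty$, every prescribed condition number has an explicit sharp threshold, and for $\alpha<1/4$ the optimum converges to an explicit $C_\star(\alpha,\tau)$. If $\|m_d\|/\sqrt d\to\infty$, the optimum is asymptotic to $c_\star(\alpha)\|m_d\|/\sqrt d$, again with an explicit constant. Earlier work gave the limit for $\tau=0$ and only the order of magnitude otherwise.

The theorem holds for all admissible mixtures of product laws with zero third moments, for dense as well as sparse shifts. The threshold formula extends to finitely many arbitrary component means and to covariance spikes. For skewed data, even the unrestricted threshold depends on the shift. It can rise from $\alpha_\star(\kappa)$ to $\alpha_\star(\kappa-\gamma^2)$, where $\gamma$ and $\kappa$ are the third and fourth moments.

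## 1 Statement and scope

A matrix $Q$ *fits* a sample $X=(X_1,\dots,X_n)$ in $\mathbb R^d$ if $X_i^{\mathsf T}QX_i=1$ for all $i$. For $1\le C\le\infty$, put
$$\mathcal F_{n,d}(C)=\{X:\text{some }Q\succ0\text{ with }\operatorname{cond}(Q)\le C\text{ fits }X\},\qquad \mathcal C(X)=\inf\{C:X\in\mathcal F_{n,d}(C)\}.$$
Here $\operatorname{cond}=\lambda_{\max}/\lambda_{\min}$ and $\inf\varnothing=\infty$. Throughout, $d\to\infty$ and $n/d^2\to\alpha\in(0,\infty)$. "With high probability" means on Borel events whose probability tends to one.

Following [1], call a sequence of laws of $Z=(\zeta_1,\dots,\zeta_d)$ *admissible* if:

- each law is a finite or countable mixture of product laws;
- in every component, each coordinate has mean zero, variance one, and subgaussian norm at most a fixed $K_0$;
- after mixing, $\mathbb E\zeta_j^4=\kappa$ for all $j$, with $\kappa>1$ fixed.

The third moments $\gamma_j=\mathbb E\zeta_j^3$ satisfy $\gamma_j^2\le\kappa-1$, with equality only for a two-valued coordinate. The law is *unskewed* if all $\gamma_j$ vanish, and *nondegenerate* if $\sup_{d,j}\gamma_j^2<\kappa-1$. Every centrally symmetric admissible law is unskewed. The standard Gaussian is the main example, with $\kappa=3$.

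Let $\nu(dz)=\pi^{-1}\sqrt{2-z^2}\,dz$ on $[-\sqrt2,\sqrt2]$. For $f\in L^2(\nu)$, write $\bar f=\int f\,d\nu$ and
$$\mathcal V_\kappa(f)=\int f^2\,d\nu+\frac{\kappa-3}2\bar f^2=\operatorname{Var}_\nu f+\frac{\kappa-1}2\bar f^2.\tag{1}$$
For $\ell\in[0,1]$ and $s\in[0,\infty]$, with $0/0=0$, define
$$\Psi_\kappa(\ell,s)=\sup_{\ell\le f\le1}\frac{\big(\int zf\,d\nu\big)_+^2}{\mathcal V_\kappa(f)+2s^2}.\tag{2}$$
By scaling, truncation and [2, Eq. (7)], $\alpha_\star(\kappa):=\Psi_\kappa(0,0)$ is the unshifted fitting threshold. In particular, $\alpha_\star(3)=1/4$. For $0<\alpha<\alpha_\star(\kappa)$ and $0\le\tau<\infty$, Lemma 6.1 provides unique numbers $C_\star(\alpha,\tau)>1$ and $c_\star(\alpha)>0$ with
$$\Psi_\kappa(1/C_\star,\tau/C_\star)=\alpha,\qquad\Psi_\kappa(0,1/c_\star)=\alpha.\tag{3}$$

**Theorem 1.1 (Shifts of every size).** *Let $X_i=Z_i+m_d$, where the $Z_i$ are independent with an unskewed admissible law and $m_d$ is deterministic. Suppose that $\tau_d=\|m_d\|/\sqrt d\to\tau\in[0,\infty]$. For each fixed $1<C<\infty$,*
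$$\mathbb P\{X\in\mathcal F_{n,d}(C)\}\longrightarrow\begin{cases}1,&\alpha<\Psi_\kappa(1/C,\tau/C),\\0,&\alpha>\Psi_\kappa(1/C,\tau/C).\end{cases}\tag{4}$$
*If $0<\alpha<\alpha_\star(\kappa)$, then*
$$\mathcal C(X)\xrightarrow{\mathbb P}C_\star(\alpha,\tau)\quad\text{when }\tau<\infty,\qquad\frac{\mathcal C(X)}{\tau_d}\xrightarrow{\mathbb P}c_\star(\alpha)\quad\text{when }\tau=\infty.\tag{5}$$

Since $[0,\infty]$ is compact, this covers every sequence of shifts after passing to subsequences.

**Remark 1.2 (The Gaussian formulas).** Let $\varphi(t)=\int(z-t)_+\,d\nu$. For $\ell<1$, $s<\infty$ and $(\ell,s)\ne(0,0)$, we prove
$$\Psi_3(\ell,s)=\frac1{3\pi}\int_{\ell h}^h(2-z^2)^{3/2}\,dz,\qquad\varphi(h)=\ell\,\varphi(-\ell h)+2s^2h,\tag{6}$$
where the second equation has a unique root $h\in(0,\sqrt2)$. At $s=0$ this is the curve of [1, Eq. (1)]. At $\ell=0$ it gives
$$c_\star(\alpha)=\sqrt{\frac{2h}{\varphi(h)}},\qquad\text{where}\quad\frac1{3\pi}\int_0^h(2-z^2)^{3/2}\,dz=\alpha.\tag{7}$$

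The closest earlier work is [1]. Its Theorem 1.1 is the Gaussian case $\tau=0$ above. For larger Gaussian shifts, it determines $\mathcal C(X)$ up to constant factors and leaves the exact curve open. It also leaves open general component means, and existence for dense shifts of non-Gaussian data.

The unshifted threshold $1/4$ was proved independently by Koehler and Sohn [2], Misiakiewicz and Wen [3], and de la Cerda, Potechin, Tulsiani and Xu [4]. The dependence on $\kappa$ is proved in [2]. These results followed the approximate fitting theorem of Bandeira and Maillard [5] and the replica predictions of Maillard and Kunisky [6].

We also allow the shift to vary between points. Let
$$X_i=Z_i+M_i,\qquad M_i=T_d\eta_i,\tag{8}$$
where $k$ is fixed and $T_d\in\mathbb R^{d\times k}$ is deterministic and arbitrary. The $\eta_i$ are independent copies of a fixed subgaussian vector $\eta\in\mathbb R^k$, not necessarily centered, and are independent of the $Z_i$. After a linear change of variables we may assume $\mathbb E\eta\eta^{\mathsf T}=I_k$.

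A deterministic shift is the case $\eta=1$. A finitely supported $\eta$ gives mixtures with arbitrary component means, and a Gaussian $\eta$ gives covariance spikes. With $M=T_d\eta$, set
$$N(Q)=\frac{\mathbb E\|QM\|^2+\frac14\operatorname{Var}(M^{\mathsf T}QM)}d,\qquad s_d(C)^2=\min_{I/C\preceq Q\preceq I}N(Q).\tag{9}$$

We say that a sequence $C_d\in(1,\infty]$ *has threshold* $\alpha_0$ if $\mathbb P\{X\in\mathcal F_{n,d}(C_d)\}$ tends to one for $\alpha<\alpha_0$ and to zero for $\alpha>\alpha_0$. When $C_d=\infty$, all our nonexistence statements exclude positive semidefinite (PSD) fits as well.

**Theorem 1.3 (General component means and spikes).** *In the model (8), let $Z$ be admissible and unskewed. If $1/C_d\to\ell\in[0,1)$ and $s_d(C_d)\to s\in[0,\infty]$, then $C_d$ has threshold $\Psi_\kappa(\ell,s)$. In particular, $C_d=\infty$ has threshold $\alpha_\star(\kappa)$ for every sequence $T_d$.*

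If $\|M\|$ is constant or $k=1$, the minimum in (9) is attained at $I/C$. Then (4) and (5) hold with $\tau_d^2=N(I)$. For example, the law $\frac12\mathcal N(0,I_d)+\frac12\mathcal N(m_d,I_d)$ has $\tau_d^2=(\|m_d\|^2/2+\|m_d\|^4/16)/d$. Its curve therefore moves as soon as $\|m_d\|$ is of order $d^{1/4}$.

**Theorem 1.4 (Skewed data).** *Let $X_i=Z_i+m_d$, with $Z$ admissible and $m_d$ deterministic. In parts 2 and 3, assume that all $\gamma_j$ equal a constant $\gamma$ with $\gamma^2<\kappa-1$.*

1. *If $\alpha<\alpha_\star(\kappa)$, a positive definite fit exists with high probability, whatever the shift.*
2. *If $\alpha>\alpha_\star(\kappa-\gamma^2)$, with high probability there is no PSD fit. This value is the threshold for $C_d=\infty$ whenever*
$$\|m_d\|\to\infty,\qquad\limsup_d\frac{\gamma\langle m_d,\mathbf 1\rangle}{\sqrt d\,\|m_d\|}\le0.$$
3. *If $m_d=\mu\mathbf 1$ with $\mu$ fixed, each fixed $C\in(1,\infty]$ has threshold*
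$$\sup_{1/C\le f\le1,\ \ 1/C\le r\le1}\ \frac{\big(\int zf\,d\nu\big)_+^2}{\mathcal V_\kappa(f)+2\gamma\mu r\bar f+2\mu^2r^2}.\tag{10}$$
*For $C=\infty$, this equals $\alpha_\star(\kappa)$ if $\mu\gamma\ge0$ and $\alpha_\star(\kappa-\gamma^2)$ if $\mu\gamma<0$.*

For $\gamma\ne0$ we have $\alpha_\star(\kappa-\gamma^2)>\alpha_\star(\kappa)$. Thus a diverging shift of a single coordinate strictly raises the threshold. In particular, the nonexistence statement of [1, Theorem 7.1] is false if its symmetry hypothesis is dropped.

These thresholds are all values of one formula. Let $G$ be a GOE matrix with off-diagonal variance $1/(2d)$ and diagonal variance $1/d$. Give singular matrices infinite condition number, and put
$$\mathcal K_d(C)=\{Q\succeq0:\operatorname{tr}Q=d,\ \operatorname{cond}(Q)\le C\},$$
$$\mathcal R(Q)=\frac{2\,(\operatorname{tr}GQ)_+^2}{d\operatorname{Var}(X_1^{\mathsf T}QX_1)},\qquad\alpha_d(C)=\mathbb E\max_{Q\in\mathcal K_d(C)}\mathcal R(Q).\tag{11}$$

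**Theorem 1.5 (The general threshold).** *In the model (8), let $Z$ be admissible and nondegenerate. Let $C_d\in(1,\infty]$ satisfy $\liminf C_d>1$. Then $\mathbb P\{X\in\mathcal F_{n,d}(C_d)\}$ tends to one if $\alpha<\liminf\alpha_d(C_d)$, and to zero if $\alpha>\limsup\alpha_d(C_d)$.*

The proof uses the scheme of Koehler and Sohn [2]: Lindeberg replacement with a self-concordant barrier, a leave-one-out bound, and interpolation of a small residual. Two further steps make the scheme uniform in the shift. We move the shift into linear constraints on an enlarged parameter, so that the random features do not depend on it. We also interpolate with matrices that annihilate the shift.

Sections 2–5 prove Theorem 1.5, and Sections 6 and 7 evaluate (11). We do not treat critical densities or covariance changes of unbounded rank. Unlike those of [1], the proofs here have not been machine-checked.

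## 2 Inputs and linearization

The space $\mathbb S_d$ of symmetric matrices carries the Frobenius inner product, and $\operatorname{diag}Q$ is the vector of diagonal entries. Positive constants $L,c$ may change between lines and depend on fixed parameters, but never on $d$ or $T_d$. We use standard subgaussian estimates, including the Hanson–Wright inequality [9], conditioning on the mixture label where necessary.

**Simultaneous interpolation.** For $y\in\mathbb R^n$, put
$$|y|_*=\frac{\|y\|_2}d+\frac{(\log d)^4}{\sqrt d}\|y\|_\infty.$$
Let $Z$ be admissible and $\alpha<1/2$. There is a constant $L_0$ such that, with high probability, every $y\in\mathbb R^n$ admits $\Delta\in\mathbb S_d$ and $b\in\mathbb R$ with
$$Z_i^{\mathsf T}\Delta Z_i=\sqrt d\,y_i+b\quad(i\le n),\qquad\|\Delta\|_{\rm op}\le L_0|y|_*.\tag{12}$$
For product laws this follows from [2, Theorem 1.9]; see Appendix A. For mixtures it is the mixture interpolation theorem of [1, Sections 2 and 7].

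**Gaussian comparison.** Let $S\subset\mathbb R^p$ be compact and convex. Let $\Gamma\in\mathbb R^{n\times p}$, $g'\in\mathbb R^n$ and $g''\in\mathbb R^p$ have independent standard normal entries. Put
$$Y=\min_{x\in S}\|\Gamma x\|,\qquad Y'=\min_{x\in S}\big(\|g'\|\,\|x\|-\langle g'',x\rangle\big)_+.$$
Then $\mathbb P(Y<t)\le2\mathbb P(Y'\le t)$ and $\mathbb P(Y>t)\le2\mathbb P(Y'\ge t)$ for all $t$. This is the convex form of Gordon's min-max theorem [7, Eqs. (16) and (21)].

**Self-concordance.** Let $F$ be the sum of a convex quadratic, $-\log(R^2-\|\theta\|^2)$, and $-\log\det\Lambda(\theta)$ with $\Lambda$ affine. On any affine subspace meeting its domain, $F$ is standard self-concordant. Let $\theta_0$ be its minimizer there. For a direction $h$ of the subspace, put $t^2=\langle h,\nabla^2F(\theta_0)h\rangle$. By [8, Theorems 4.1.5, 4.1.7 and 4.1.8],
$$t-\log(1+t)\le F(\theta_0+h)-F(\theta_0)\le-t-\log(1-t).\tag{13}$$
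The lower bound holds throughout the domain. If $t<1$, then $\theta_0+h$ lies in the domain and the upper bound holds.

**Features that do not depend on the shift.** Let $\psi=(\psi_0,\dots,\psi_r)$, with $\psi_0=1$, be an orthonormal basis for the span of $1$ and the products of two coordinates of $\eta$, in $L^2$ of the law of $\eta$. Define
$$w=\big(ZZ^{\mathsf T}-I,\ 2Z\eta^{\mathsf T},\ \psi(\eta)\big)\in\mathcal H=\mathbb S_d\oplus\mathbb R^{d\times k}\oplus\mathbb R^{r+1}.$$
Let $w_i$ be the copy built from $(Z_i,\eta_i)$. Write $\Sigma=\mathbb E\,w\otimes w$ and $\sigma(\theta)^2=\langle\theta,\Sigma\theta\rangle$. For $Q\in\mathbb S_d$ and $b\in\mathbb R$, set
$$\theta(Q,b)=d^{-1/2}(Q,\ QT_d,\ \xi),\qquad\xi_0=b,\qquad\xi_j=\mathbb E\big[M^{\mathsf T}QM\,\psi_j(\eta)\big]\quad(j\ge1).$$
This map is linear and injective. Expanding the quadratic form gives, almost surely for all $Q$ and $b$,
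$$\sqrt d\,\langle w_i,\theta(Q,b)\rangle=X_i^{\mathsf T}QX_i-\langle Q,\mathbb EX_1X_1^{\mathsf T}\rangle+b.\tag{14}$$
In particular, $d\,\sigma(\theta(Q,b))^2=\operatorname{Var}(X_1^{\mathsf T}QX_1)+b^2$.

For a general $\theta=(A,U,\xi)\in\mathcal H$, conditioning on the label and on $\eta$ gives
$$\sigma(\theta)^2=2\sum_{j\ne l}A_{jl}^2+\sum_j\Big[(\kappa-1)A_{jj}^2+4\gamma_jA_{jj}(U\mathbb E\eta)_j\Big]+4\|U\|_F^2+\|\xi\|^2.\tag{15}$$
We have $\|U\mathbb E\eta\|\le\|U\|_F$ and $\gamma_j^2\le\kappa-1$, so the terms after the first have a nonnegative sum. For nondegenerate laws, the same comparison yields
$$\sigma(\theta)\ge c\|\theta\|.\tag{16}$$

**Lemma 2.1 (Moments of the features).** *The variable $\langle w,\theta\rangle$ has subexponential norm at most $L\|\theta\|$. For every self-adjoint operator $B$ on $\mathcal H$,*
$$\operatorname{Var}\langle w,Bw\rangle\le L\|B\|_{\rm op}^2\,d^3\log d.$$
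*Both bounds also hold for $g\sim\mathcal N(0,\Sigma)$.*

*Proof.* The first bound follows from Hanson–Wright for the matrix part. The other parts are sums of boundedly many products of two subgaussian variables. Hence $\|\Sigma\|_{\rm op}\le L$, and the Gaussian statements follow because $\dim\mathcal H=O(d^2)$.

For the variance, assume $\|B\|_{\rm op}=1$ and let $w'$ be the off-diagonal part of $ZZ^{\mathsf T}$. In $L^4$, the norms $\|w'\|$ and $\|w-w'\|$ are $O(d)$ and $O(\sqrt d)$. Replacing $w$ by $w'$ therefore changes the quadratic form by $O(d^{3/2})$ in $L^2$. The mean of $\langle w',Bw'\rangle$ is the same in all mixture components, so it suffices to treat one component.

Resample $\zeta_j$, changing it by $\delta_j$. This adds $\delta_jS_j$ to $w'$, where $S_j$ is the off-diagonal part of $e_jZ^{\mathsf T}+Ze_j^{\mathsf T}$. Let $D$ be the off-diagonal matrix part of $Bw'$, so that $\|D\|_F\le\|Z\|^2$. The form changes by
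$$4\delta_j(DZ)_j+\delta_j^2\langle S_j,BS_j\rangle.$$
The sum of the squared changes is at most $32\|Z\|^6\max_j\delta_j^2+8\|Z\|^4\sum_j\delta_j^4$. Its expectation is $O(d^3\log d)$, and the Efron–Stein inequality completes the proof. □

From now on, $P$ is the orthogonal projection onto the range of $T_d$, and $\Pi=I-P$.

**Lemma 2.2 (Interpolation orthogonal to the shift).** *Let $\alpha<1/2$. With high probability, every $y\in\mathbb R^n$ admits a symmetric $\Delta=\Pi\Delta\Pi$ and $b\in\mathbb R$ with*
$$X_i^{\mathsf T}\Delta X_i=\sqrt d\,y_i+b\quad(i\le n),\qquad\|\Delta\|_{\rm op}\le2L_0|y|_*.$$

*Proof.* Let $(u_a)$ be an orthonormal basis for the range of $P$. It has at most $k$ elements. With high probability, (12) holds together with
$$\max_{i,a}|u_a^{\mathsf T}Z_i|\le L\sqrt{\log d},\qquad\max_i\|Z_i\|\le L\sqrt d,\qquad\Big\|\sum_iZ_iZ_i^{\mathsf T}\Big\|_{\rm op}\le Ld^2.$$
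Given $y$, take $\Delta_0$ and $b$ from (12), and put $v_a=(I+\Pi)\Delta_0u_a$. Since $\Pi X_i=\Pi Z_i$,
$$X_i^{\mathsf T}\Pi\Delta_0\Pi X_i=\sqrt d\,(y_i-y_i')+b,\qquad y_i'=d^{-1/2}\sum_a(u_a^{\mathsf T}Z_i)(v_a^{\mathsf T}Z_i).$$
As $\|v_a\|\le2\|\Delta_0\|_{\rm op}$, we have
$$\|y'\|_2\le L\sqrt{d\log d}\,\|\Delta_0\|_{\rm op},\qquad\|y'\|_\infty\le L\sqrt{\log d}\,\|\Delta_0\|_{\rm op}.$$
Thus $|y'|_*\le L(\log d)^{9/2}d^{-1/2}|y|_*\le|y|_*/2$ for large $d$. Repeat the construction with target $y'$, and continue. The corrections form a convergent series whose sum has the required properties. □

## 3 A residual comparison uniform in the shift

For $\theta=(A,U,\xi)$, define
$$J(\theta)=\sigma(\theta)-\sqrt{\frac2{\alpha d}}\,\langle G,A\rangle.$$
This function is $L$-Lipschitz on the high-probability event $\|G\|_F\le\sqrt d$. For $\theta=\theta(Q,0)$ with $\sigma(\theta)>0$,
$$J(\theta)\ge\sigma(\theta)\big(1-\sqrt{\mathcal R(Q)/\alpha}\big),\quad\text{with equality if }\mathcal R(Q)>0.\tag{17}$$

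A *domain of radius $R$* is a set
$$\mathcal D=\{\theta\in\mathcal E:\Lambda(\theta)\succeq0,\ \|\theta\|\le R\}.$$
Here $\mathcal E$ is an affine subspace of $\mathcal H\oplus\mathbb R$, and $\Lambda$ is an affine map into symmetric matrices of order at most $2d$. The extra real coordinate is a slack variable, which $w$, $\sigma$ and $J$ ignore. No bound on the coefficients of $\Lambda$ is imposed.

We require that some point satisfy both inequalities strictly. By convexity, this holds if $\Lambda\succ0$ somewhere on $\mathcal E$ and $\mathcal D$ contains a point of norm less than $R$.

**Proposition 3.1 (Residual comparison).** *Let $Z$ be admissible, and let $\mathcal D_d$ be deterministic domains of a fixed radius $R$.*

1. *Suppose that $\min_{\mathcal D_d}J\le0$ with high probability. Then for each $\delta>0$, with high probability some $\theta\in\mathcal D_d$ satisfies $|(\langle w_i,\theta\rangle)_{i\le n}|_*\le\delta$.*
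2. *Suppose that $\min_{\mathcal D_d}J\ge c_0$ with high probability, for a constant $c_0>0$. Then with high probability $n^{-1}\sum_i\langle w_i,\theta\rangle^2\ge c_0^2/4$ throughout $\mathcal D_d$.*

*Proof.* We adapt the barrier argument of [2] and give it in full.

**Regularization.** Let $\mathcal B(\theta)$ equal $-\log\det\Lambda(\theta)-\log(R^2-\|\theta\|^2)$ plus the constant that makes its minimum zero. Let $\theta_c$ be its minimizer. Fix $\varepsilon>0$ and put $\rho=\sqrt d$. For $\mathbf u=(u_1,\dots,u_n)\in\mathcal H^n$, define
$$e(\mathbf u)=\min_{\mathcal D_d}\frac1n\sum_i\langle u_i,\theta\rangle^2,\qquad\Phi(\mathbf u)=\min_{\mathcal D_d}\Big\{\sum_i\langle u_i,\theta\rangle^2+\varepsilon n\|\theta\|^2+\rho\mathcal B(\theta)\Big\}.$$
We compare $\mathbf w=(w_i)$ with a tuple $\mathbf g$ of independent $\mathcal N(0,\Sigma)$ vectors.

For $\theta\in\mathcal D_d$, the point $\theta'=(1-1/d)\theta+\theta_c/d$ satisfies
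$$\Lambda(\theta')\succeq\Lambda(\theta_c)/d,\qquad R^2-\|\theta'\|^2\ge(R^2-\|\theta_c\|^2)/d.$$
Hence $\mathcal B(\theta')\le(2d+1)\log d$. By convexity, passing to $\theta'$ increases the mean squared loss by at most $1/d$ times its value at $\theta_c$. That value has bounded expectation. Therefore, for $\mathbf u=\mathbf w$ and $\mathbf u=\mathbf g$,
$$e(\mathbf u)\le\Phi(\mathbf u)/n\le e(\mathbf u)+\varepsilon R^2+o_{\mathbb P}(1).\tag{18}$$

**Replacing one row.** Condition on all rows but one. Let $F_0$ be the objective defining $\Phi$ with that row omitted, and let $\theta_0$ minimize it. On the direction space of $\mathcal E$, the operator $H=\frac12\nabla^2F_0(\theta_0)$ satisfies $H\succeq\varepsilon nI$. Extend $H^{-1}$ by zero on the orthogonal complement.

Insert a row $u$, and put $a=\langle u,\theta_0\rangle$. The minimum increases by
$$D(u)=\min_h\big\{F_0(\theta_0+h)-F_0(\theta_0)+(a+\langle u,h\rangle)^2\big\}.$$
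The quadratic approximation of this increase is
$$D_0(u)=\min_h\big\{\langle h,Hh\rangle+(a+\langle u,h\rangle)^2\big\}=\frac{a^2}{1+\langle u,H^{-1}u\rangle}.$$
Both quantities lie in $[0,a^2]$. We claim that
$$|D(u)-D_0(u)|\le10|a|^3/\sqrt\rho.\tag{19}$$
This is immediate if $a^2>\rho/100$. Otherwise apply (13) to $F_0/\rho$, for which $t^2=2\langle h,Hh\rangle/\rho$.

The minimizer for $D$ satisfies $t-\log(1+t)\le a^2/\rho\le1/100$. This forces $t\le1/2$, and then $t^2/3\le a^2/\rho$. The minimizer for $D_0$ satisfies $t^2/2\le a^2/\rho$. Both therefore have $t\le2|a|/\sqrt\rho\le1/5$. At either point, (13) shows that the two objectives differ by at most $\rho t^3\le8|a|^3/\sqrt\rho$. This proves (19).

Now let $u$ be distributed as $w$ or as $g$. In both cases $\mathbb Ea^2=\sigma(\theta_0)^2$ and $\mathbb Ea^4\le L$. Also $\mathbb E\langle u,H^{-1}u\rangle=\operatorname{tr}(H^{-1}\Sigma)$. By (19), Cauchy–Schwarz and Lemma 2.1,
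$$\left|\mathbb ED(u)-\frac{\sigma(\theta_0)^2}{1+\operatorname{tr}(H^{-1}\Sigma)}\right|\le Ld^{-1/4}+\frac{L\sqrt{d^3\log d}}{\varepsilon n}=o(1),$$
uniformly in the other rows. Replacing the rows one at a time gives $\mathbb E\Phi(\mathbf w)-\mathbb E\Phi(\mathbf g)=o(n)$. Since $\mathbb ED(u)^2\le L$, Efron–Stein bounds both variances by $Ln$. Thus
$$\Phi(\mathbf w)-\Phi(\mathbf g)=o_{\mathbb P}(n).\tag{20}$$

**The Gaussian value.** Apply Gaussian comparison to $S=\Sigma^{1/2}\mathcal D_d$. The tails of $\sqrt{e(\mathbf g)}$ are controlled by those of
$$n^{-1/2}\min_{\theta\in\mathcal D_d}\big(\|g'\|\sigma(\theta)-\langle g,\theta\rangle\big)_+,\qquad g\sim\mathcal N(0,\Sigma).\tag{21}$$
The entries above the diagonal in the matrix part of $g$ are independent standard normals. Couple $G$ so that they agree with the entries of $\sqrt{2d}\,G$. Only $O(d)$ coordinates remain, each of bounded variance, so $\|g-(\sqrt{2d}\,G,0,0)\|=O_{\mathbb P}(\sqrt d)$. Since $\|g'\|/\sqrt n\to1$ in probability, (21) equals $(\min_{\mathcal D_d}J)_++o_{\mathbb P}(1)$.

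**Conclusion.** In case 2 we obtain $e(\mathbf g)\ge c_0^2/2$ with high probability. Equations (18) and (20), with $\varepsilon R^2=c_0^2/8$, give the assertion.

In case 1 we obtain $e(\mathbf g)=o_{\mathbb P}(1)$. The minimizer $\hat\theta$ for $\Phi(\mathbf w)$ then satisfies
$$\frac1n\sum_i\langle w_i,\hat\theta\rangle^2\le\varepsilon R^2+o_{\mathbb P}(1).$$
Let $\theta^{(i)}$ be the minimizer with row $i$ omitted. The optimality of $\hat\theta$ and of $\theta^{(i)}$ gives $|\langle w_i,\hat\theta\rangle|\le|\langle w_i,\theta^{(i)}\rangle|$. The vector $\theta^{(i)}$ is independent of $w_i$ and has norm at most $R$. Lemma 2.1 and a union bound therefore give $\max_i|\langle w_i,\hat\theta\rangle|\le L\log d$ with high probability.

The residual thus has $|\cdot|_*$-norm at most $R\sqrt{\alpha\varepsilon}+o_{\mathbb P}(1)$. Taking $\varepsilon$ small proves the assertion. □

## 4 Existence below the threshold

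**Proposition 4.1 (From a Gaussian margin to an exact fit).** *Let $Z$ be admissible, $\alpha<1/2$, and $C_d\ge C_0$ for a constant $C_0>1$. Suppose there are constants $R_0,c_0>0$ such that, with high probability, some $Q\in\mathcal K_d(C_d)$ satisfies*
$$\|\theta(Q,0)\|\le R_0,\qquad J(\theta(Q,0))\le-c_0.$$
*Then $X\in\mathcal F_{n,d}(C_d)$ with high probability.*

*Proof.* If $C_d=\infty$, replace $Q$ by $(1-t_d)Q+t_dI$, where $t_d>0$ and $t_d\|\theta(I,0)\|\to0$. The hypothesis persists with $R_0+1$, $c_0/2$, and the finite bound $d/t_d$. We may therefore assume $C_d<\infty$.

We first create room for a correction on the range of $\Pi$. Put $\lambda=\lambda_{\min}(Q)\le1$ and $\delta=(1-1/C_0)/2$. Since $C_d\lambda\ge\lambda_{\max}(Q)\ge1$, we have $C_d\lambda-\lambda\ge2\delta$. Thus $Q_1=PQP+(\lambda+\delta)\Pi$ satisfies
$$\lambda I+\delta\Pi\preceq Q_1\preceq C_d\lambda I-\delta\Pi.$$
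Moreover $Q_1T_d=PQT_d$ and $T_d^{\mathsf T}Q_1T_d=T_d^{\mathsf T}QT_d$. Hence $\|\theta(Q_1,0)\|\le R_0+2$, however large $T_d$ is.

Because $J$ is Lipschitz, there is a fixed $t\in(0,1)$ for which $Q'=(1-t)Q+tQ_1$ satisfies $J(\theta(Q',0))\le0$. Put $\epsilon=t\delta$. Let $\mathcal D_d$ consist of the points $(\theta(S,b),\lambda')$ of norm at most $R_0+4$ such that
$$\lambda'I+\epsilon\Pi\preceq S\preceq C_d\lambda'I-\epsilon\Pi.\tag{22}$$
This set is deterministic. With high probability it contains $(\theta(Q',0),\lambda)$, whose norm is at most $R_0+3$. The inequalities (22) are strict for $S=(1+C_d)\lambda'I/2$ with $\lambda'$ large. So $\mathcal D_d$ is a domain, and Proposition 3.1(1) applies.

With high probability we obtain a point of $\mathcal D_d$ for which $y_i=-\langle w_i,\theta(S,b)\rangle$ satisfies $|y|_*\le\epsilon/(2L_0)$. Lemma 2.2 supplies a correction with $-\epsilon\Pi\preceq\Delta\preceq\epsilon\Pi$. By (14), the values $X_i^{\mathsf T}(S+\Delta)X_i$ are all equal. By (22),
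$$\lambda'I\preceq S+\Delta\preceq C_d\lambda'I,\qquad(C_d-1)\lambda'\ge2\epsilon>0.$$

Finally, $\|\Pi X_1\|^2=\|\Pi Z_1\|^2$ has mean at least $d-k$ and variance $O(d)$. So $X_1\ne0$ with high probability, and the common value is positive. Dividing $S+\Delta$ by it gives the fit. □

*Proof of existence in Theorem 1.5.* Put $\mathcal R_d=\max_{\mathcal K_d(C_d)}\mathcal R$. By (16), $\sqrt{\mathcal R_d}$ is an $(L/\sqrt d)$-Lipschitz function of $G$ in Frobenius norm, and it vanishes at $G=0$. Its mean is therefore bounded, and the Gaussian Poincaré inequality bounds its variance by $O(d^{-2})$. Consequently,
$$\mathcal R_d-\alpha_d(C_d)\xrightarrow{\mathbb P}0.\tag{23}$$

Split $\langle G,Q\rangle$ into its off-diagonal and diagonal parts, and use (15) for the first and (16) for the second. This gives
$$\sqrt{\mathcal R_d}\le\frac{\|G\|_F+L\|\operatorname{diag}G\|}{\sqrt d}\xrightarrow{\mathbb P}\frac1{\sqrt2}.$$
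Hence the hypothesis $\alpha<\liminf\alpha_d(C_d)$ implies $\alpha<1/2$.

Choose $\beta$ with $\alpha<\beta<\liminf\alpha_d(C_d)$. With high probability, some $Q\in\mathcal K_d(C_d)$ has $\mathcal R(Q)\ge\beta$, and $\|G\|_{\rm op}\le2$. For $\theta=\theta(Q,0)$, we then have
$$\sqrt\beta\,\sigma(\theta)\le\sqrt2\,\langle G,Q\rangle/d\le2\sqrt2,\qquad\|\theta\|\ge\|Q\|_F/\sqrt d\ge1.$$
Now (16) gives $\|\theta\|\le L$ and $\sigma(\theta)\ge c$. By (17), $J(\theta)\le-c(\sqrt{\beta/\alpha}-1)$. Proposition 4.1 completes the proof. □

## 5 Nonexistence above the threshold

Proposition 3.1 concerns bounded parameters. The next lemma shows that exact fits are bounded. It uses a standard symmetrization argument, in the spirit of the small-ball method [10].

**Lemma 5.1 (Exact fits have bounded parameters).** *Let $Z$ be admissible and nondegenerate, and let $R>0$. Outside an event of probability at most $L(R^{-1}+d^{-1/2})$, with $L$ independent of $R$, the following holds. If $Q\in\mathcal K_d(\infty)$ and $\langle w_i,\theta(Q,b)\rangle=0$ for all $i$, then $\|\theta(Q,b)\|<R$.*

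*Proof.* Equation (16), the fourth-moment bound from Lemma 2.1, and Hölder's inequality give $\mathbb E|\langle w,\theta\rangle|\ge c\|\theta\|$. For $\theta=(A,U,\xi)$, put $|\theta|_1=\operatorname{tr}|A|+\|(U,\xi)\|$, and let
$$\Xi=\sup_{|\theta|_1\le1}\Big(\mathbb E|\langle w,\theta\rangle|-\frac1n\sum_i|\langle w_i,\theta\rangle|\Big)\ge0.$$
With independent signs $\varepsilon_i$, symmetrization and contraction give
$$\mathbb E\,\Xi\le\frac2n\,\mathbb E\Big\|\sum_i\varepsilon_i(Z_iZ_i^{\mathsf T}-I)\Big\|_{\rm op}+\frac2n\,\mathbb E\Big\|\sum_i\varepsilon_i\big(2Z_i\eta_i^{\mathsf T},\psi(\eta_i)\big)\Big\|.$$
Bernstein's inequality on a $1/4$-net bounds the first expectation by $L(\sqrt{nd}+d)$. A second-moment calculation bounds the other by $L\sqrt{nd}$. Thus $\mathbb E\,\Xi\le L/\sqrt d$.

A parameter $\theta=\theta(Q,b)$ as in the statement has $\operatorname{tr}|A|=\sqrt d$. Hence $c\|\theta\|\le\Xi\,(\sqrt d+\|\theta\|)$. If $\|\theta\|\ge R$, this forces $\Xi\ge c/(1+\sqrt d/R)$. Markov's inequality gives the result. □

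*Proof of nonexistence in Theorem 1.5.* Choose $\beta$ with $\limsup\alpha_d(C_d)<\beta<\alpha$. By (16), (17) and (23), with high probability
$$J(\theta(Q,b))\ge J(\theta(Q,0))\ge c\big(1-\sqrt{\beta/\alpha}\big)\qquad\text{for all }Q\in\mathcal K_d(C_d),\ b\in\mathbb R.\tag{24}$$
A PSD fit of condition number at most $C_d$ can be rescaled to a matrix $Q\in\mathcal K_d(C_d)$. By (14), some $b$ then makes every $\langle w_i,\theta(Q,b)\rangle$ vanish.

Fix $R$, and first consider such fits with $\|\theta(Q,b)\|<R$. We may ignore dimensions in which no pair in $\mathcal K_d(C_d)\times\mathbb R$ satisfies this bound. In the remaining dimensions, let $\mathcal D_d$ consist of the points $(\theta(Q,b),\lambda)$ of norm at most $R+1$ with
$$\operatorname{tr}Q=d,\qquad\lambda I\preceq Q\preceq C_d\lambda I.$$
If $C_d=\infty$, replace the two matrix inequalities by $Q\succeq0$ and $\lambda=0$.

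Necessarily $0\le\lambda\le1$, so every pair under consideration gives a point of $\mathcal D_d$ of norm less than $R+1$. The matrix inequalities are strict at $Q=I$ for a suitable $\lambda$. Hence $\mathcal D_d$ is a domain. By (24) and Proposition 3.1(2), with high probability it contains no exact fit.

Lemma 5.1 now bounds the upper limit of the fitting probability by $L/R$. Let $R\to\infty$. □

## 6 The threshold curve and the optimal condition number

### 6.1 The scalar problem

**Lemma 6.1 (Properties of the curve).** *The function $\Psi_\kappa$ is continuous on $[0,1]\times[0,\infty]$, is at most $1/2$, and is positive exactly when $\ell<1$ and $s<\infty$. At any such point other than the origin,*
$$\Psi_\kappa(t\ell,ts)>\Psi_\kappa(\ell,s)\qquad(0<t<1).$$
*Consequently, for finite $\tau$, the maps $C\mapsto\Psi_\kappa(1/C,\tau/C)$ on $(1,\infty)$ and $c\mapsto\Psi_\kappa(0,1/c)$ on $(0,\infty)$ are increasing bijections onto $(0,\alpha_\star(\kappa))$. For $\kappa=3$, formula (6) holds.*

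*Proof.* The upper bound follows from $(\int zf\,d\nu)^2\le\frac12\operatorname{Var}_\nu f$. A nonconstant increasing $f$ gives positivity.

For continuity, write $f=\ell+(1-\ell)u$ with $0\le u\le1$. Away from the origin the denominators in (2) are locally bounded below, so the ratios are equicontinuous. They tend to zero uniformly as $s\to\infty$. At the origin, each fixed $u\ne0$ gives a continuous ratio, and $\Psi_\kappa\le\Psi_\kappa(0,0)$ everywhere. This proves continuity there too.

For strict monotonicity, put $\beta=\Psi_\kappa(\ell,s)$. Replacing $(f,s)$ by $(f-\ell,0)$ preserves the numerator in (2). It lowers the denominator, which is bounded, by at least $(\kappa-1)\ell^2/2+2s^2>0$. Thus $\beta<\Psi_\kappa(0,0)$.

The function
$$\chi(f,s')=\int zf\,d\nu-\sqrt{\beta\big(\mathcal V_\kappa(f)+2s'^2\big)}$$
is concave. It is positive at some $(u,0)$ with $0\le u\le1$, while $\sup_{\ell\le f\le1}\chi(f,s)=0$. It is therefore positive at $(tf+(1-t)u,ts)$ for a suitable $f$. Since $t\ell\le tf+(1-t)u\le1$, this gives $\Psi_\kappa(t\ell,ts)>\beta$.

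Finally let $\kappa=3$. The function $\varphi(h)-\ell\varphi(-\ell h)-2s^2h$ is strictly decreasing on $[0,\sqrt2]$. It is positive at $0$ and negative at $\sqrt2$, so it has a unique root $h$. Put $F(z)=\min(h,\max(\ell h,z))$. Whenever $\ell h\le f\le h$,
$$\int(z-F)f\,d\nu\le h\varphi(h)-\ell h\varphi(-\ell h)=2s^2h^2.$$
By Cauchy–Schwarz,
$$\int zf\,d\nu\le\Big(\int F^2d\nu+2s^2h^2\Big)^{1/2}\Big(\int f^2d\nu+2s^2h^2\Big)^{1/2}.$$
Both inequalities are equalities at $f=F$. Rescaling by $h$ gives
$$\Psi_3(\ell,s)=\int F^2d\nu+2s^2h^2=\int zF\,d\nu.$$
Integration by parts turns the last expression into (6). □

### 6.2 From matrices to functions

Put
$$V_\kappa(Q)=\frac1d\Big(\|Q\|_F^2+\frac{\kappa-3}2\|\operatorname{diag}Q\|^2\Big).$$
For $\kappa>1$, this quadratic form is at least $c\|Q\|_F^2/d$.

**Lemma 6.2 (Reduction to one variable).** *There are linear maps $f\mapsto[f]\in\mathbb S_d$ and $Q\mapsto f_Q\in L^2(\nu)$, depending on $G$, with the following properties. Bounds on the values of $f$ hold for the eigenvalues of $[f]$, and bounds on the eigenvalues of $Q$ hold for the values of $f_Q$. Also $\operatorname{tr}[f]=d\bar f$ and $\operatorname{tr}Q=d\bar f_Q$. For each fixed $\kappa>1$:*

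1. *Uniformly over nonzero $Q\succeq0$ and $x\ge0$,*
$$\frac{\langle G,Q\rangle_+^2/d^2}{V_\kappa(Q)+x}\le\frac{\big(\int zf_Q\,d\nu\big)_+^2}{\mathcal V_\kappa(f_Q)+x}+o_{\mathbb P}(1).$$
2. *If $f$ is fixed and $\|Q_d-[f]\|_F=o_{\mathbb P}(\sqrt d)$, then in probability*
$$\frac{\langle G,Q_d\rangle}d\to\int zf\,d\nu,\qquad V_\kappa(Q_d)\to\mathcal V_\kappa(f),\qquad\frac{\|\operatorname{diag}Q_d-\bar f\mathbf 1\|}{\sqrt d}\to0.$$

*Proof.* Divide the increasingly ordered eigenvalues of $G$ into $p=\lfloor\sqrt d\rfloor$ consecutive groups, whose sizes $d_a$ differ by at most one. Let $E_a$ be the corresponding spectral projections. Divide the support of $\nu$ into consecutive intervals $I_a$ with $\nu(I_a)=d_a/d$. Writing $f_a$ for the $\nu$-average of $f$ on $I_a$, set
$$[f]=\sum_af_aE_a,\qquad f_Q=\sum_a\frac{\operatorname{tr}(E_aQ)}{d_a}\mathbf 1_{I_a}.$$
The assertions about bounds and traces are immediate. Moreover $\langle[f],Q\rangle=d\int ff_Q\,d\nu$, and $[f_Q]$ is the orthogonal projection of $Q$ onto the span of the $E_a$.

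Wigner's theorem, together with convergence of the second moment, gives $L^2$ convergence of the empirical quantile function of $G$ to that of $\nu$. Hence
$$\|G-[z]\|_F=o_{\mathbb P}(\sqrt d).\tag{25}$$

By orthogonal invariance, $(E_a)_{jj}$ has the beta law with parameters $d_a/2$ and $(d-d_a)/2$. Its mean is $d_a/d$, and its variance is at most $2d_a/d^2$. Therefore
$$\mathbb E\sum_ad_a^{-1}\big\|\operatorname{diag}E_a-(d_a/d)\mathbf 1\big\|^2\le2p/d.$$
Cauchy–Schwarz now gives, uniformly in $f$,
$$\|\operatorname{diag}[f]-\bar f\mathbf 1\|\le o_{\mathbb P}(1)\,\|[f]\|_F.\tag{26}$$
The interval averages of a fixed $f$ converge to $f$ in $L^2(\nu)$, so (25) and (26) prove part 2.

For part 1, write $Q=[f_Q]+S$. The matrix $S$ has trace zero and is orthogonal to $[f_Q]$. Expanding the quadratic form and discarding $V_\kappa(S)\ge0$ gives
$$V_\kappa(Q)\ge V_\kappa([f_Q])+\frac{\kappa-3}d\big\langle\operatorname{diag}[f_Q]-\bar f_Q\mathbf 1,\operatorname{diag}S\big\rangle.$$
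By (26), the right side is $\mathcal V_\kappa(f_Q)+o_{\mathbb P}(1)\|Q\|_F^2/d$. Together with (25), this shows that, uniformly in $Q$,
$$\mathcal V_\kappa(f_Q)\le(1+o_{\mathbb P}(1))V_\kappa(Q),\qquad\Big|\frac{\langle G,Q\rangle}d-\int zf_Q\,d\nu\Big|\le o_{\mathbb P}(1)\sqrt{V_\kappa(Q)}.$$
Part 1 follows, since the scalar ratio is at most $1/2$. □

### 6.3 Unskewed data

*Proof of Theorem 1.3.* When the third moments vanish, (15) gives
$$\mathcal R(Q)=\frac{\langle G,Q\rangle_+^2/d^2}{V_\kappa(Q)+2N(Q)}.$$
This ratio is scale invariant. Rescale any $Q\in\mathcal K_d(C_d)$ so that $I/C_d\preceq Q\preceq I$. Then $N(Q)\ge s_d(C_d)^2$. By Lemma 6.2(1) and continuity,
$$\mathcal R_d\le\Psi_\kappa\big(1/C_d,s_d(C_d)\big)+o_{\mathbb P}(1)=\Psi_\kappa(\ell,s)+o_{\mathbb P}(1).$$

For the reverse inequality we may assume $s<\infty$. Let $Q_0$ attain the minimum in (9) for $C=C_d$. Let $P'$ project onto the sum of the ranges of $T_d$ and $Q_0T_d$, a space of dimension at most $2k$. Fix a nonzero $f$ with $\ell\le f\le1$, put $f_d=\max(f,1/C_d)$, and define
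$$Q=P'Q_0P'+(I-P')[f_d](I-P').$$
Then $I/C_d\preceq Q\preceq I$. Also $QT_d=Q_0T_d$, so $N(Q)=s_d(C_d)^2$.

The matrix $Q-[f_d]$ has bounded rank and bounded operator norm, and $f_d\to f$ uniformly. By Lemma 6.2(2), $\mathcal R(Q)$ converges in probability to the ratio in (2). Taking the supremum over $f$ shows that $\mathcal R_d\to\Psi_\kappa(\ell,s)$ in probability. Equation (23) and Theorem 1.5 give the threshold. The last assertion follows from $s_d(\infty)=0$. □

*Proof of Theorem 1.1.* For a deterministic shift, $N(Q)=\|Qm_d\|^2/d$, and so $s_d(C)=\tau_d/C$. Theorem 1.3 gives (4).

Suppose $\tau<\infty$, and take $1<C<C_\star(\alpha,\tau)<C'$. By (4) and Lemma 6.1, with high probability $X$ belongs to $\mathcal F_{n,d}(C')$ but not to $\mathcal F_{n,d}(C)$. Hence $C\le\mathcal C(X)\le C'$.

If $\tau=\infty$, apply Theorem 1.3 to $C_d=c\tau_d$ with $c>0$ fixed. Here $(\ell,s)=(0,1/c)$. With high probability, a fit with this bound exists if $c>c_\star(\alpha)$ and does not exist if $c<c_\star(\alpha)$. This proves (5). □

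## 7 Skewed data

*Proof of Theorem 1.4.* Here $k=1$, $\eta=1$ and $T_d=m_d$.

**Part 1.** Since $\alpha<\alpha_\star(\kappa)\le1/2$, there is a bounded $f\ge0$ with $\bar f=1$ and $\int zf\,d\nu>\sqrt{\alpha\mathcal V_\kappa(f)}$. Let $Q$ be $\Pi[f]\Pi$ rescaled to trace $d$. The scaling factor tends to one.

We have $Qm_d=0$, so $\theta(Q,0)=(Q/\sqrt d,0,0)$ is bounded. By (15) and Lemma 6.2(2),
$$J(\theta(Q,0))\xrightarrow{\mathbb P}\sqrt{2\mathcal V_\kappa(f)}-\sqrt{2/\alpha}\int zf\,d\nu<0.$$
Proposition 4.1, which does not require nondegeneracy, gives the fit.

**Part 2.** Put $\kappa'=\kappa-\gamma^2>1$. Completing the square in (15) gives
$$\frac{\operatorname{Var}(X_1^{\mathsf T}QX_1)}{2d}=V_{\kappa'}(Q)+\frac{\|2Qm_d+\gamma\operatorname{diag}Q\|^2}{2d}.\tag{27}$$
Drop the last term and apply Lemma 6.2(1) with $\kappa'$. For $C_d=\infty$ this gives $\mathcal R_d\le\alpha_\star(\kappa')+o_{\mathbb P}(1)$. Nonexistence follows from (23) and Theorem 1.5.

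Under the additional hypotheses on $m_d$, a rank-one correction nearly cancels the dropped term. Fix a nonzero $f$ with $0\le f\le1$, and fix $\delta>0$. Put
$$v=-\frac{\gamma\bar f}2\mathbf 1+\delta\sqrt d\,\frac{m_d}{\|m_d\|},\qquad Q=\Pi[f]\Pi+\frac{vv^{\mathsf T}}{\langle v,m_d\rangle}.$$
For large $d$ we have $\langle v,m_d\rangle\ge\delta\sqrt d\,\|m_d\|/2$. Hence $Q\succeq0$ and $Qm_d=v$. The rank-one term has Frobenius norm $O(\sqrt d/\|m_d\|)=o(\sqrt d)$. By Lemma 6.2(2) and (27),
$$\mathcal R(Q)\xrightarrow{\mathbb P}\frac{\big(\int zf\,d\nu\big)_+^2}{\mathcal V_{\kappa'}(f)+2\delta^2}.$$
Let $\delta\downarrow0$ and take the supremum over $f$. By (23), $\alpha_d(\infty)\to\alpha_\star(\kappa')$, and Theorem 1.5 applies.

**Part 3.** The denominator in (10) equals $\mathcal V_{\kappa'}(f)+\frac12(2\mu r+\gamma\bar f)^2$. Given a nonzero $Q$ with $I/C\preceq Q\preceq I$, put $r=\mathbf 1^{\mathsf T}Q\mathbf 1/d\in[1/C,1]$. Projection onto $\mathbf 1$ gives
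$$\|2\mu Q\mathbf 1+\gamma\operatorname{diag}Q\|^2\ge d\,(2\mu r+\gamma\bar f_Q)^2.$$
By (27) and Lemma 6.2(1), $\mathcal R_d$ is at most (10) plus $o_{\mathbb P}(1)$.

Conversely, fix $f\ne0$ and $r$ as in (10). With $P_1=\mathbf 1\mathbf 1^{\mathsf T}/d$, take
$$Q=rP_1+(I-P_1)[f](I-P_1).$$
Then $I/C\preceq Q\preceq I$ and $Qm_d=\mu r\mathbf 1$. By Lemma 6.2(2), $\mathcal R(Q)$ converges to the corresponding ratio in (10). Equation (23) and Theorem 1.5 give the threshold.

For $C=\infty$, homogeneity allows any bounded $f\ge0$ and any $r\ge0$. If $\mu\gamma\ge0$, the best choice is $r=0$, with denominator $\mathcal V_\kappa(f)$. If $\mu\gamma<0$, it is $r=-\gamma\bar f/(2\mu)$, with denominator $\mathcal V_{\kappa'}(f)$. □

It remains to check the strict inequality stated after Theorem 1.4. Normalize $f\ge0$ by $\bar f=1$. Then $\int zf\,d\nu\le\sqrt2$, so a maximizing sequence for $\alpha_\star(\kappa)$ has bounded denominators. Replacing $\kappa$ by $\kappa-\gamma^2$ lowers each denominator by $\gamma^2/2$. For $\gamma\ne0$, the supremum therefore increases strictly.

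## A The interpolation input and its relation to the proof

Let $\mathcal A_Z:\mathbb S_d\to\mathbf 1^\perp$ send $\Delta$ to the vector $d^{-1/2}(Z_i^{\mathsf T}\Delta Z_i)_i$ with its mean subtracted. For admissible product laws and $\alpha<1/2$, [2, Theorem 1.9] states that, with high probability, every $y$ in the range of $\mathcal A_Z$ has a preimage of operator norm at most $L|y|_*$. Centering a vector at most doubles $|y|_*$. To obtain (12), it is therefore enough to show that $\mathcal A_Z$ is onto with high probability.

Suppose first that the coordinates have densities. A nonzero quadratic form vanishes only on a null set, and $n\le\dim\mathbb S_d$ for large $d$. Thus the matrices $Z_iZ_i^{\mathsf T}$ are almost surely linearly independent, which gives surjectivity.

In general, put $\epsilon=d^{-10}$ and replace each coordinate $\zeta$ by $(\zeta+\epsilon\zeta')/\sqrt{1+\epsilon^2}$, with $\zeta'$ an independent standard normal. This changes the fourth moment by $O(\epsilon^2)$. Restore it by redrawing the coordinate, with probability $O(\epsilon^2)$, from a fixed compactly supported density with mean zero, variance one, and fourth moment $(\kappa+1)/2$ or $\kappa+1$. The resulting sample $\widetilde Z$ has an admissible product law with densities.

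By the first case and the cited theorem, with high probability every unit vector of $\mathbf 1^\perp$ has a preimage under $\mathcal A_{\widetilde Z}$ of Frobenius norm at most $L(\log d)^4$. With high probability no coordinate is redrawn, and $\|\mathcal A_Z-\mathcal A_{\widetilde Z}\|\le L\epsilon d^{3/2}$. Hence $\mathcal A_Z$ is onto as well.

For Gaussian data and all other admissible product laws, our theorems thus rely on [2] but not on [1]. For mixtures of product laws, the only result taken from [1] is (12).
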